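# A Dichotomy for Model Checking and Monitoring Positive Fixpoint Hyperproperties on Finite Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking the fixpoint fragment of Hyper²LTL is EXP-complete on acyclic structures, and its monitors may store exponentially many traces. We determine which temporal relations between traces make these costs unavoidable for *positive* formulas. Over a finite set Γ of LTL relations, such a formula consists of parameter-free least fixpoints followed by existential trace quantifiers. It combines single-trace formulas and renamed relations from Γ by conjunction and disjunction.

We give a decidable criterion on Γ. If it holds, then for every ε > 0 every positive formula can be checked on an acyclic structure $K$ of depth $n$ in time $O(2^{\varepsilon n}\,\mathrm{poly}|K|)$. It can also be monitored on traces of length $n$ with $O(2^{\varepsilon n})$ memory and time per trace. If the criterion fails, then some positive formula is EXP-complete and cannot be checked in time $O(2^{cn})$ for some $c>0$, and some positive formula needs $2^{\Omega(n)}$ bits to monitor. These lower bounds are unconditional.

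For an individual HyperLTL formula with two universal quantifiers, we show that it is decidable whether monitoring needs exponential memory. We also show that every rate $2^{\Theta(n^{k/(k+1)})}$, $k\ge1$, is the optimal memory of some such formula.

## 1 Introduction

Information-flow policies and statements about knowledge compare several executions of a system. HyperLTL [8] expresses such hyperproperties by quantifying over traces. Hyper²LTL [4] also quantifies over sets of traces, which is needed for properties such as common knowledge. Its model checking problem is highly undecidable [14], but the finite structures that arise in monitoring and bounded model checking are more manageable.

Recently, Finkbeiner, Frenkel and Rohde [10] determined the complexity on these structures. For the fixpoint fragment, model checking is P-complete on trees and EXP-complete on acyclic structures. The exponential algorithm lists all traces of the structure. The monitor of Beutner et al. [5] likewise keeps all traces it has seen. These worst-case results leave a basic question: *for which specifications is it necessary to handle exponentially many traces?*

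In this work, we answer the question for positive fixpoint formulas, in terms of the temporal relations they use. We call a finite set of such relations a *vocabulary*, and divide vocabularies into *tame* and *wild* ones by a decidable test. Over a tame vocabulary, every set of traces has a subexponential subset that can replace it now and after any further observations. This subset can be computed from an acyclic structure without listing its traces. A wild vocabulary defines equality on exponentially many codes, which yields unconditional lower bounds. Table 1 summarizes the classification.

| Vocabulary | Model checking, acyclic $K$ of depth $n$ | Monitor memory |
|---|---|---|
| tame and closed under negation | P | $\mathrm{poly}(n)$ |
| tame | $O(2^{\varepsilon n}\,\mathrm{poly}\lvert K\rvert)$ for every ε > 0 | $2^{o(n)}$ |
| wild | EXP-complete, and not in $O(2^{cn})$ for some $c>0$ | $2^{\Omega(n)}$ |

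*Table 1. The classification of Theorem 8. Upper bounds hold for every positive formula over the vocabulary, and lower bounds for some such formula.*

The main difficulty is that vocabularies need not be closed under negation. For example, "the number of steps in which both traces access a resource is not exactly one" is tame, while its negation is wild. This relation has linear nondeterministic communication complexity [19], so the subsets cannot in general be obtained by keeping one trace per short certificate.

We also classify individual formulas $\forall\pi.\forall\pi'.\psi$, the form taken by observational determinism. It is decidable whether such a formula needs exponential memory (Theorem 11). The other alternative cannot be strengthened to polynomial memory, since infinitely many intermediate rates occur (Theorem 12).

Both classifications rest on one combinatorial result (Theorem 4). It says that every set of words has a subexponential subset such that each word forms a *pumpable* pair with a member of the subset. A pumpable pair can be expanded into exponentially many words, any two of which look to a given formula like the original pair or its reverse. Two technical lemmas are proved in the appendix.

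**Related Work.** Bonakdarpour and Finkbeiner [6] classified HyperLTL model checking on finite structures by quantifier alternation. Finkbeiner et al. [11] reduce the storage of HyperLTL monitors by discarding redundant traces. Theorem 11 determines, for two universal quantifiers, when any method can achieve subexponential storage. Our subsets play the role of representative families in parameterized algorithms [12].

The closest algebraic work is Tesson and Thérien's classification of the communication complexity of regular languages [18], and Ada's study of the nondeterministic case [1]. Our polynomial special case is in their spirit and uses a standard argument for polynomial closures [15]. Bergsträßer et al. [3] study infinite cliques in automatic graphs, whereas we need the growth rate of finite cliques.

The proof of Theorem 4 borrows four tools: Simon's factorization forests [16], dependent random choice [13], the choice of a scale by entropy decrement (as in [17]), and the idea of separating incompatible certificates by a short protocol [2].

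## 2 Preliminaries

**Traces and Kripke Structures.** Let $\Sigma=2^{AP}$. As in [10], a nonempty word over Σ stands for the trace obtained by repeating its last letter forever. We identify a tuple of words of equal length with a word over the product alphabet. A *factor* is a nonempty contiguous subword. Logarithms are binary.

A Kripke structure is *acyclic* if its only cycles are self-loops at states with no other successor. Its *depth* $n$ is the largest number of distinct states on a path, so its traces form a subset of $\Sigma^n$. A nondeterministic automaton *represents* the set of words of length $n$ that it accepts. In particular, $K$ yields an automaton representing its traces.

**Temporal Relations.** A quantifier-free formula γ is an LTL formula over indexed propositions $a_\pi$. The nonempty tuples of words satisfying γ form an effectively regular language $L_\gamma$. We write $\mathrm{syn}_\gamma$ for its syntactic morphism. Its syntactic monoid is *aperiodic*, that is, $x^j=x^{j+1}$ for some $j$ and all $x$. LTL defines the same properties as first-order logic over positions. See [9] for these facts. In an aperiodic monoid,

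$$g=pgq\quad\text{implies}\quad pg=g=gq, \tag{1}$$

because $g=p^jgq^j$.

We use Simon's theorem [16] in the following form. For every morphism into a finite semigroup there is $H$ such that every nonempty word is the frontier of an ordered tree with at most $H$ levels and the following property. Each inner node has at least two children, and if it has at least three, then the factors below its children all map to the same idempotent.

**Positive Formulas.** A *vocabulary* Γ is a finite set of quantifier-free formulas. A *Γ-atom* is a quantifier-free formula with one trace variable, or an instance of some $\gamma(\pi_1,\dots,\pi_k)\in\Gamma$. An instance chooses for each $i$ a variable $\rho_i$ and a renaming $f_i$ of propositions, and replaces every $a_{\pi_i}$ by $f_i(a)_{\rho_i}$.

In the notation of [10], a *positive Γ-formula* has the form

$$(X_1,\curlyvee,\varphi_1)\dots(X_m,\curlyvee,\varphi_m).\ \exists\pi_1\in Y_1\dots\exists\pi_k\in Y_k.\ \psi .$$

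Here $X_i$ is the least set closed under $\varphi_i$, which is a conjunction of rules

$$\forall\pi_1\in Y_1\dots\forall\pi_k\in Y_k.\ \psi_{\mathit{step}}\to\pi_j\triangleright X_i .$$

The symbol $\triangleright$ denotes membership. Trace variables range over the set $\mathfrak G$ of all given traces or over a fixpoint set. In a rule for $X_i$, that set must be among $X_1,\dots,X_i$. The formulas ψ and $\psi_{\mathit{step}}$ are built from Γ-atoms by ∧ and ∨, and use only the variables of their own quantifier prefix.

Our results apply equally to the negations of positive formulas, which end in universal quantifiers. Example 1 of [10] is of this kind.

**Stable and Pumpable Pairs.** Let $C$ be a finite alphabet and $h:(C\times C)^*\to M$ a morphism into a finite aperiodic monoid. We call $h(u,v)$ the *value* of the pair $(u,v)$.

A pair $(u,v)$ is *stable* if $h(u,u)=h(v,v)=e$ is idempotent and, for all $g,g'\in\{h(u,v),h(v,u)\}$,

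$$eg=ge=gg=gg'g=g .$$

A pair is *pumpable* if it is a concatenation of stable pairs and pairs of the form $(u,u)$. Both notions are symmetric in the two words.

**Observation 1.** *Let $(u,v)$ be stable, with $g=h(u,v)$ and $\bar g=h(v,u)$. A product of the symbols $e,g,\bar g$ whose first and last symbols other than $e$ are both $g$ has value $g$.*

Indeed, deleting $e$ and merging repetitions leaves $g(\bar gg)^j=g$.

The quadruples $(h(u,u),h(u,v),h(v,u),h(v,v))$ form a computable submonoid of $M^4$, and stability depends only on the quadruple. Hence the quadruples of stable pairs, and those of pumpable pairs, can be computed.

**Tame Vocabularies.** For $k$-tuples of words $u,v$ of equal length and $I\subseteq\{1,\dots,k\}$, let $u\bowtie_I v$ take the components in $I$ from $u$ and the others from $v$.

**Definition 2.** A formula $\gamma(\pi_1,\dots,\pi_k)$ is *wild* if there are a set $I$, a pair $(u,v)$ that is stable for the morphism $(u,v)\mapsto\mathrm{syn}_\gamma(u\bowtie_I v)$, and words $p,q$ such that

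$$p\,u\,q\in L_\gamma\qquad\text{and}\qquad p\,(u\bowtie_I v)\,q\notin L_\gamma .$$

Otherwise γ is *tame*. A vocabulary is tame if all its members are, and wild otherwise.

By the preceding remark, tameness is decidable. Single-trace formulas are tame.

**Example 3.** Equality $\Box(a_\pi\leftrightarrow a_{\pi'})$ is wild, as witnessed by the one-letter words $u=(\emptyset,\emptyset)$ and $v=(\{a\},\{a\})$.

Next let γ say that the number of *collisions*, meaning positions satisfying $a_\pi\wedge a_{\pi'}$, is not exactly one. For a stable pair, $w=u\bowtie_I v$ is syntactically equivalent to $uwwu$. If $u$ or $w$ has a collision, then $p\,uwwu\,q$ has at least two. Otherwise it has as many as $puq$. So γ is tame.

**Problem Statement.** MC[Γ, Acyclic] asks whether $K\models\varphi$, for a fixed positive Γ-formula φ and an acyclic input $K$.

A *monitor* reads traces from $\Sigma^n$ one at a time, and reports after each whether the set read so far satisfies φ. We write $\mathrm{mem}_\varphi(n)$ for the logarithm of the least number of states of a deterministic monitor.

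## 3 Dominating Sets of Subexponential Size

In this section, we prove the combinatorial result behind our upper bounds. Fix $h:(C\times C)^*\to M$ with $M$ finite and aperiodic.

**Theorem 4.** *For every ε > 0, every $Z\subseteq C^n$ has a subset $D$ of size $O(2^{\varepsilon n})$ such that each $z\in Z$ forms a pumpable pair with some $d\in D$. Given an automaton $\mathcal A$ representing $Z$, such a set can be computed in time $O(2^{\varepsilon n}\,\mathrm{poly}|\mathcal A|)$. The hidden constants depend only on $h$ and ε, and the polynomial has an absolute degree.*

Replacing $h(u,v)$ by $(h(u,v),h(v,u))$ does not change which pairs are stable. We may therefore assume that $M$ has an involutive automorphism $g\mapsto\bar g$, called *swap*, with $h(v,u)=\overline{h(u,v)}$.

The *minimal ideal* of a finite monoid $N$ is the nonempty set of those $\kappa\in N$ that lie in $NxN$ for all $x\in N$. The next lemma shows that one factor, however short, can certify the stability of a long pair.

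**Lemma 5.** *Let $N\subseteq M$ be a subsemigroup that is closed under swap and has an identity $e$. Let κ be in its minimal ideal. If $h(u,u)=h(v,v)=e$, $h(u,v)\in N$, and $(u,v)$ has a factor of value κ, then $(u,v)$ is stable.*

*Proof.* Let $g=h(u,v)$ and $x\in N$. We have $g\in M\kappa M$ and $\kappa\in N\,gxg\,N$, so $g=p\,gxg\,q$ for some $p,q$. Applying (1) to each occurrence of $g$ gives $pg=g=gq$, hence $gxg=g$. Take $x=e$ and $x=\bar g$. The identities for $\bar g$ follow by swap. ∎

**Frames.** A *frame* partitions the positions of a word into intervals. Each interval is either *fixed*, with a single allowed word, or a *block*, with a set of allowed words. A word lies in the frame if it is allowed on every interval.

The blocks are grouped into *zones*, each a sequence of adjacent blocks. A zone carries $N,e,\kappa$ as in Lemma 5, and a *forbidden set* $Q\subseteq M$ with $\kappa\notin Q$. We call κ its *marker*. For all allowed words $u,v$ of any one of its blocks, we require:

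- (F1) $h(u,u)=e$ and $h(u,v)\in N$.
- (F2) No factor of $(u,v)$ has its value in $Q$.

By Lemma 5, two words of a frame form a pumpable pair whenever each zone contains a factor whose value is the marker of that zone. The *load* of a frame is the sum, over its zones, of the length of the longest block.

The first of our two technical lemmas says that if the markers never occur together, then a cheap partition removes the short occurrences of one of them.

**Lemma 6.** *For all $r\ge1$ and δ > 0 there is λ > 0 with the following property. Let $Y\subseteq C^{\ell_1}\times\dots\times C^{\ell_r}$ with all $\ell_j\le n$, and let $\kappa_1,\dots,\kappa_r\in M$. Suppose that no $y,y'\in Y$, equal or not, have a factor of value $\kappa_j$ in $(y_j,y'_j)$ for every $j$.*

*Then $Y$ can be partitioned into $O(2^{\delta n})$ classes. Each class has an index $j$ such that no pair from the class has, in component $j$, a factor of value $\kappa_j$ and length at most $\lceil\lambda n\rceil$. The partition is computable in time polynomial in $n$ and $|Y|$, of absolute degree.*

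The second lemma builds frames whose markers avoid the values already excluded.

**Lemma 7.** *For every η > 0 there is $c$ with the following property. Let $W\subseteq C^L$ and $Q\subseteq M$, and suppose that no pair from $W$ has a factor with value in $Q$. Then in time $c\,2^{cL}$ one can cover $W$ by at most $c\,2^{\eta L}$ frames. Each has at most $c$ blocks, load at most $\eta L$, and forbidden set $Q$ in every zone.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 4.* Let η be small, let $c$ be as in Lemma 7, and put $\lambda_*=\eta/c$. Cut the $n$ positions into boundedly many windows of length at most $\lceil\lambda_*n\rceil$. Apply Lemma 7 to the set of all words on each window, with $Q=\emptyset$. The concatenations of the resulting frames cover $C^n$. They are the frames of depth 0.

We process a frame Φ of depth $t$ as follows. The first block of each zone is called *active*.

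1. Compute the set $Y$ of restrictions of words in $Z\cap\Phi$ to the active blocks. For each $y\in Y$, put one word of $Z\cap\Phi$ with that restriction into $D$.
2. Call $y\in Y$ *served* if, for some $y'\in Y$, the pair $(y,y')$ has a factor with the marker value in every active block. Every word of $Z\cap\Phi$ with restriction $y$ then forms a pumpable pair with the word chosen for $y'$. If all of $Y$ is served, stop. This is the case if Φ has no zones.
3. Apply Lemma 6 to the unserved elements, with $\delta=\eta2^{-t}$. For each class, let $B$ be the active block that the lemma selects, and let κ and $Q$ belong to its zone. Cut $B$ into as few windows as possible of length at most $\lceil\min(\lambda,\lambda_*)n\rceil$. On each window, no pair from the class has a factor with value in $Q\cup\{\kappa\}$.
4. Apply Lemma 7, with this enlarged forbidden set, to the restriction of the class to each window. Create a child of Φ for every concatenation of the resulting frames, by removing $B$ from its zone and putting that concatenation in its place.

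The children cover all unserved words of $Z\cap\Phi$. So $D$ is correct if the process terminates.

*Depth.* Let the *rank* of a block be the size of its forbidden set, which is less than $|M|$. Passing to a child replaces one block by blocks of the next rank. The vector that counts blocks by rank, lowest rank first, therefore decreases lexicographically.

The number of new blocks is bounded in terms of $t$ and the current number of zones, independently of $n$ and $Z$. The number of initial blocks is also bounded. Thus the possible sequences of vectors, over all inputs, form a finitely branching tree with no infinite path. By König's lemma, the depth is bounded by a constant. In particular, only finitely many instances of the constants in Lemma 6 occur.

*Size.* Along a branch, each position is passed to Lemma 7 at most $|M|+1$ times, since the forbidden set grows each time. Removing a block does not increase the load. Hence every frame has load at most $(|M|+1)\eta n$.

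A branch is a sequence of choices of classes and frames. The product of the numbers of options along it is $O(2^{(|M|+3)\eta n})$, because $\sum_t\eta2^{-t}\le2\eta$. The same bound therefore holds for the number of leaves, and for the number of frames. Each frame adds at most $|C|^{(|M|+1)\eta n}$ words to $D$.

*Time.* In Step 1 we try every restriction and run $\mathcal A$ through the intervals, trying every allowed word on each. No block is longer than the load, so this takes time $2^{O(\eta)n}\,\mathrm{poly}(n,|\mathcal A|)$. Steps 2 and 3 are polynomial in $n$ and $|Y|$. Each call of Lemma 7 takes time $O(2^{\eta n})$.

All coefficients of η in these exponents depend only on $C$ and $M$. A sufficiently small η proves the theorem. ∎

## 4 The Complexity of MC[Γ, Acyclic]

We now prove the classification of Table 1, starting with the upper bounds.

**Theorem 8.** *Let Γ be a vocabulary. It is decidable which of the following cases applies.*

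*(a) Γ is tame. Then for every positive Γ-formula φ and every ε > 0, one can decide $K\models\varphi$ for acyclic $K$ of depth $n$ in time $O(2^{\varepsilon n}\,\mathrm{poly}|K|)$. Moreover, φ has a monitor with $O(2^{\varepsilon n})$ memory and time per trace. If Γ is also closed under negation, up to equivalence, then $2^{\varepsilon n}$ can be replaced by a polynomial in $n$.*

*(b) Γ is wild. Then for some positive Γ-formula, model checking on acyclic structures is EXP-complete. For some $c>0$ it cannot be done in time $O(2^{cn})$, even on structures of depth $n$ and size $O(n)$. Moreover, some positive Γ-formula φ has $\mathrm{mem}_\varphi(n)=2^{\Omega(n)}$.*

A *kernel* of $T\subseteq\Sigma^n$ for φ is a subset $T'\subseteq T$ such that, for every $U\subseteq\Sigma^n$, we have $T\cup U\models\varphi$ iff $T'\cup U\models\varphi$.

**Lemma 9.** *Let Γ be tame, φ a positive Γ-formula, and ε > 0. From an automaton $\mathcal A$ representing $T\subseteq\Sigma^n$, one can compute a kernel of size $O(2^{\varepsilon n})$ in time $O(2^{\varepsilon n}\,\mathrm{poly}|\mathcal A|)$. If Γ is closed under negation, then $2^{\varepsilon n}$ can be replaced by a polynomial in $n$.*

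*Proof.* We first treat a single conjunction $\theta(\pi,\pi_1,\dots,\pi_k)$ of Γ-atoms. We construct $T_\theta\subseteq T$ such that for all $\vec y\in(\Sigma^n)^k$, if some $x\in T$ satisfies $\theta(x,\vec y)$, then some $x'\in T_\theta$ does.

*The general case.* Let $C=\Sigma^{k+1}$. Write $u\triangleleft v$ for the word that takes its π-component from $u$ and its other components from $v$. Each atom of θ reads, through a letter-to-letter map, a word for the formula γ that it instantiates. Let $s(w)$ be the tuple of the syntactic images of these words, and put $h(u,v)=s(u\triangleleft v)$.

A stable pair for $h$ induces a stable pair as in Definition 2 for each atom, where $I$ is the set of arguments filled by π. Since $s(u)=s(v)$ for a stable pair, tameness shows that replacing a factor $v$ by $u\triangleleft v$ preserves the truth of θ.

Let $Z$ be the set of words in $C^n$ that satisfy θ and have their π-component in $T$. A product automaton represents $Z$. Compute $D$ by Theorem 4, and let $T_\theta$ consist of the π-components of $D$. For $z\in Z$, choose $d\in D$ with $(d,z)$ pumpable. Performing the replacement in one stable factor at a time turns $z$ into $d\triangleleft z$. So $d\triangleleft z$ satisfies θ, as required.

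*Closure under negation.* Now the replacement preserves both truth and falsity of each atom in all contexts. Hence $h(u,v)=s(u)$ for every stable pair. For an idempotent $e=s(w_0)$, let $R_e=\{w: e\,s(w)\,e=e\}$. We claim that $u\triangleleft v\in R_e$ for all $u,v\in R_e$ of equal length.

Put $u'=w_0uw_0$ and $v'=w_0vw_0$, so that $s(u')=s(v')=e$. After adjoining swap as in Section 3, the values of the nonempty concatenations of $(u',u')$, $(u',v')$ and $(v',u')$ form a semigroup as in Lemma 5. Appending a suitable concatenation to $(u',v')$ therefore makes it stable. This gives $h(u',v')\,e\,x=e$ for some $x$. By (1), $h(u',v')=e$, which proves the claim.

By Simon's theorem, every nonempty word $z$ lies in a product of boundedly many single letters and languages $R_e$ on which $s$ is constant. To see this, follow the tree. At a node with at least three children of value $e$, recurse on the first and last child and put $R_e$ between them.

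Fixing the lengths of the factors gives polynomially many subsets of $C^n$, each closed under $\triangleleft$ and represented by an automaton of polynomial size. Let $D$ contain one word of $Z$ from each subset that meets $Z$, and define $T_\theta$ as before.

*Fixpoints.* By splitting disjunctions, assume that all step formulas are conjunctions, and write the final formula ψ in disjunctive normal form. Discard rules for $X_i$ whose head variable already ranges over $X_i$, since they add nothing.

Unfold φ as follows. Start from a disjunct of ψ, and repeatedly replace a requirement $\pi\in X_i$ by the premises of a rule with head π, using fresh variables for the other traces. A set satisfies φ iff it satisfies the conjunction of atoms obtained from some finite, complete unfolding.

Each time a variable serves as a head, its range moves to an earlier fixpoint set or to $\mathfrak G$. So every variable occurs in a bounded number of atoms, however large the unfolding is. Up to renaming variables, these atoms form one of finitely many conjunctions θ. Let $T'$ be the union of the corresponding sets $T_\theta$.

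Given a satisfying assignment of an unfolding in $T\cup U$, move its variables from $T$ into $T'$ one at a time. Each move preserves all atoms. Hence $T'\cup U\models\varphi$. The converse holds because $T'\subseteq T$. ∎

*Proof of Theorem 8(a).* Decidability was shown in Section 2. To check $K$, compute a kernel of its traces and evaluate φ on it. On an explicit set, fixpoint iteration takes polynomial time [10].

The monitor stores a kernel. When a trace arrives, it adds the trace, computes a kernel of the result, and evaluates φ. By the definition of kernels, the stored set remains a kernel of all traces read. Applying Lemma 9 with a sufficiently small ε gives the stated bounds. ∎

### 4.1 Lower Bound

*Proof of Theorem 8(b).* Let $\gamma,I,(u_0,u_1),p,q$ witness that Γ is wild. Replacing $p$ by $pu_0$, we may assume that $p$ is nonempty. For $x\in\{0,1\}^\ell$ and $\sigma,\tau\in\{0,1\}$, put

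$$w_{\sigma\tau}(x)=p\;u_{x_1\oplus\sigma}u_{x_1\oplus\tau}\cdots u_{x_\ell\oplus\sigma}u_{x_\ell\oplus\tau}\;q .$$

We claim that

$$x=y\iff w_{\sigma\tau}(x)\bowtie_I w_{\sigma\tau}(y)\in L_\gamma\ \text{ for all four pairs }(\sigma,\tau). \tag{2}$$

If $x=y$, each of the four words is syntactically equivalent to $pu_0q$. Otherwise let $i$ and $j$ be the first and last indices where $x$ and $y$ differ, and take $\sigma=x_i$ and $\tau=x_j$. The first and last unequal pairs of factors are then both $(u_0,u_1)$. By Observation 1, the word is equivalent to $p(u_0\bowtie_Iu_1)q$, which is not in $L_\gamma$.

We let a trace hold three *registers* $x^0,x^1,x^2$, by writing the twelve words $w_{\sigma\tau}(x^j)$ on disjoint sets of propositions. By (2), a conjunction $\mathrm{Eq}_j(\pi,\pi')$ of four Γ-atoms says that register 0 of π equals register $j$ of π′. The second position of a trace also carries one of the labels *ax*, *step* and *goal*.

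By padding and the time hierarchy theorem, some language in $\mathrm{DTIME}(2^{O(m)})$ is EXP-hard and lies outside $\mathrm{DTIME}(2^m)$. By [7], it is accepted by an alternating machine in linear space. We may assume that every non-halting configuration has two successors. On inputs of length $m$, encode configurations cell by cell in $\ell=O(m)$ bits. The structure $K$ has the following traces.

- An *ax* trace with registers $(x,x,x)$, for each accepting configuration $x$.
- A *step* trace with registers $(x,x',x'')$, whenever $x$ is universal with successors $x',x''$, or $x$ is existential and $x'=x''$ is a successor.
- One *goal* trace, with the initial configuration in all registers.

A finite automaton reading the registers in parallel recognizes the first two conditions. The encoding works bit by bit, and all traces begin with the same letter. Hence these are the traces of a layered structure of constant width and depth $n=\Theta(m)$, computable in polynomial time.

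Define $X$ by the two rules

$$\forall\pi\in\mathfrak G.\ \bigcirc\mathit{ax}_\pi\to\pi\triangleright X,$$

$$\forall\pi\in\mathfrak G.\,\forall\pi_1\in X.\,\forall\pi_2\in X.\ \bigcirc\mathit{step}_\pi\wedge\mathrm{Eq}_1(\pi_1,\pi)\wedge\mathrm{Eq}_2(\pi_2,\pi)\to\pi\triangleright X .$$

The values of register 0 in $X$ are exactly the configurations from which the machine accepts. So the input is accepted iff

$$\exists\pi\in X.\,\exists\pi'\in\mathfrak G.\ \bigcirc\mathit{goal}_{\pi'}\wedge\mathrm{Eq}_0(\pi,\pi').$$

This proves EXP-hardness and the time lower bound. Membership in EXP is shown in [10].

For the memory bound, take

$$\exists\pi\in\mathfrak G.\,\exists\pi'\in\mathfrak G.\ \bigcirc\mathit{ax}_\pi\wedge\bigcirc\mathit{goal}_{\pi'}\wedge\mathrm{Eq}_0(\pi,\pi').$$

Give the monitor *ax* traces for an arbitrary subset of $\{0,1\}^\ell$. Any two subsets are distinguished by a subsequent *goal* trace, so the monitor needs $2^\ell$ bits. Repeating the last letter extends the bound to all large $n$. ∎

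Equation (2) also gives a convenient test for tameness. Equality on $2^\ell$ elements is not a union of polynomially many products $A\times B$, so every binary relation that is such a union for each $n$ is tame. This applies to precedence $\neg b_{\pi'}\,\mathcal U\,a_\pi$, to lookup $\neg a_\pi\,\mathcal U\,(a_\pi\wedge b_{\pi'})$, and to their negations. Together they form a vocabulary in the first row of Table 1.

## 5 The Complexity of Monitoring Two-Trace Formulas

In this section, we classify individual formulas by reducing their memory to a clique problem. Given $h$ and disjoint sets $M_0,M_1\subseteq M$, call $Z\subseteq C^n$ a *clique* if $h(z,z)\in M_0$ for all $z\in Z$, and $h(z,z')\in M_1$ for all distinct $z,z'\in Z$.

**Lemma 10.** *If some two-element clique is a pumpable pair, then for every $m$ there is a clique of $2^m$ words of length $O(m)$. Otherwise all cliques in $C^n$ have size $2^{o(n)}$. It is decidable which case holds.*

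*Proof.* Let $(z,z')$ be such a pair. For $x\in\{0,1\}^m$, form $z_x$ by keeping the common factors and replacing each stable factor $(u_0,u_1)$ by

$$u_{x_1}\cdots u_{x_m}u_{x_m}\cdots u_{x_1}.$$

Then $h(z_x,z_x)=h(z,z)$. If $x$ precedes $y$ lexicographically, Observation 1 gives $h(z_x,z_y)=h(z,z')$ and $h(z_y,z_x)=h(z',z)$. The words $z_x$ are distinct because $M_0\cap M_1=\emptyset$, and they form a clique.

If there is no such pair, then Theorem 4 applied to a clique $Z$ must return $D=Z$. Hence $|Z|=O(2^{\varepsilon n})$ for every ε. Decidability follows because the quadruples of pumpable pairs are computable. ∎

**Theorem 11.** *Let $\varphi=\forall\pi.\forall\pi'.\psi$ with ψ quantifier-free. Then $\mathrm{mem}_\varphi(n)$ is either $2^{\Omega(n)}$ or $2^{o(n)}$, and it is decidable from φ which holds.*

*Proof.* Say that $x$ and $y$ *conflict* if $\psi(x,y)$ or $\psi(y,x)$ fails. A trace is *admissible* if it does not conflict with itself. A family of pairs $(x_i,y_i)$ of admissible traces is *separated* if no two $x_i$ conflict, and $x_i$ conflicts with $y_j$ exactly when $i=j$. Let $\omega(n)$ be the largest size of a separated family of length $n$. We show that

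$$\omega(n)\le\mathrm{mem}_\varphi(n)\le O(n\,\omega(n)+1). \tag{3}$$

For the lower bound, any two subsets of the $x_i$ are distinguished by some subsequent $y_i$.

For the upper bound, the monitor has a sink state for violations. Until a violation occurs, it stores a set that conflicts with the same admissible traces as the set of all traces read. A new trace causes a violation iff it is inadmissible or conflicts with a stored trace. Otherwise the monitor adds it, and then removes traces for as long as the invariant permits. Each remaining trace conflicts with an admissible trace that conflicts with no other stored trace. So at most $\omega(n)$ traces remain.

Let syn be the syntactic morphism of the conflict relation, and put

$$h((x,y),(x',y'))=(\mathrm{syn}(x,x'),\ \mathrm{syn}(x,y'),\ \mathrm{syn}(y,y')).$$

Let $M_0$ require a conflict in the second component only. Let $M_1$ require no conflict in the first two components. The cliques are then exactly the separated families. Since ω is nondecreasing by padding, the theorem follows from (3) and Lemma 10. ∎

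### 5.1 Intermediate Rates

**Theorem 12.** *For every $k\ge1$ there is a HyperLTL formula $\varphi=\forall\pi.\forall\pi'.\psi$ with $\mathrm{mem}_\varphi(n)=2^{\Theta(n^{k/(k+1)})}$.*

*Proof.* A word of level 0 is a single bit. A word of level $j$ is a nonempty sequence of *entries* $[_j\,\mathit{key}:w\,]_j$, where *key* is a bit string and $w$ has level $j-1$. Two words have the same *shape* if they differ only in their bits.

We define irreflexive relations $E_j$ on words of the same shape. $E_0$ is inequality. Two corresponding entries *match* if their keys are equal and their inner words are related by $E_{j-1}$. The relation $E_j$ holds if exactly one pair of corresponding entries matches. These relations are first-order definable, and hence LTL-definable.

Let ψ say that both traces consist of level-$k$ words of the same shape, followed by blanks, and carry a flag at their first position only. It further requires:

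- If the flags agree, the words are equal or related by $E_k$.
- If the flags differ, the words differ.

Let $f(n)$ be the largest size of a set of pairwise $E_k$-related words of length less than $n$. A satisfying set has at most $2f(n)$ traces, so $O(nf(n)+1)$ bits suffice. Conversely, all subsets of such a set, presented with one flag, are distinguished by traces with the other flag. So $f(n)$ bits are necessary, and it remains to estimate $f$.

*Lower bound.* Fix $s$ and let $\mathrm{enc}_0(x)=x$. For $x\in\{0,1\}^{s^j}$, split $x$ into $s$ chunks $x_1,\dots,x_s$ of equal length, and put

$$\mathrm{enc}_j(x)=\prod_{i=1}^{s}\ [_j\,x_1\cdots x_{i-1}:\mathrm{enc}_{j-1}(x_i)\,]_j .$$

For $x\ne y$, induction shows that exactly the entries of the first differing chunk match. The length of $\mathrm{enc}_k(x)$ is $O(s^{k+1})$, and there are $2^{s^k}$ such words.

*Upper bound.* For each level-$j$ shape of length ℓ, we construct a real matrix indexed by the words of that shape. It has ones on the diagonal, zeros on $E_j$, and rank $2^{O(\ell^{j/(j+1)})}$. Pairwise related words give an identity submatrix, so this suffices.

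For $j=0$, take the identity matrix. For $j>0$, put $b=\ell^{j/(j+1)}$ and call an entry *long* if its length exceeds $b$. Take the entrywise product of the matrices for the inner words of all long entries, and multiply it entrywise by

$$1-(\text{number of matching entries that are not long}).$$

If exactly one entry matches, one of these factors vanishes. On the diagonal, all factors equal 1.

The last factor has rank at most $1+\ell2^b$. If the long entries have lengths $\ell_i$, the logarithms of the ranks of the other factors sum to

$$O\Big(\sum_i\ell_i^{(j-1)/j}\Big)=O(\ell\,b^{-1/j})=O(b).$$

Rank is submultiplicative under entrywise products, which gives the bound. ∎

In particular, no bound $2^{O(n^c)}$ with a fixed $c<1$ holds in Theorem 4 for all $h$.

## 6 Conclusion

We characterized the temporal relations for which positive fixpoint formulas require exponential time on acyclic structures, and showed that the same relations force exponential memory in monitors. For two universal quantifiers, we decided the memory question formula by formula. The constants in Theorem 4 are very large, so the general algorithm marks a complexity boundary and is not meant for implementation.

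We do not know whether every tame vocabulary admits polynomial kernels, since Theorem 12 concerns individual formulas. Our results also do not cover fixpoints with trace parameters, alternating trace quantifiers, or a formula-by-formula classification for three or more universal quantifiers.

## A Appendix: Full Proofs

All small constants below are chosen rational.

### A.1 Proof of Lemma 6

We prove a stronger statement by induction on $r$. The hypothesis is assumed only for factors of length at most $\lceil\lambda_0n\rceil$, and $\lambda\le\lambda_0$ may depend on $\lambda_0$. The lemma is the case $\lambda_0=1$. For $r=1$, take a single class.

Let $r>1$. Choose $0<\beta\le\lambda_0$ and then $0<\lambda_1\le\beta$ such that

$$2\beta\log|C|\le\delta/2,\qquad 2\lambda_1r\lceil1/\beta\rceil\log|C|\le\delta/2 .$$

Cover component $r$ by at most $\lceil1/\beta\rceil$ overlapping windows of length at most $2\lceil\beta n\rceil$, so that every interval of length at most $\lceil\beta n\rceil$ lies in a window. For $y\in Y$ and a window $J$, let $Y(y,J)$ be the set of elements of $Y$ that agree with $y$ on $J$.

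A *witness* specifies, for each $j<r$, an interval of length at most $\lceil\lambda_1n\rceil$ in component $j$, and words $u_j,v_j$ on it with $h(u_j,v_j)=\kappa_j$. A set *realizes* the witness if one of its elements shows all the $u_j$ and one shows all the $v_j$. We color each $y\in Y$ in one of two ways.

*Case 1: some $Y(y,J)$ realizes no witness.* Color $y$ by such a $J$ and its content on $J$. There are $O(2^{\delta n/2})$ colors of this kind. The first $r-1$ components of each class satisfy the hypothesis with $\lambda_1$. By induction, applied with $\delta/2$, the class splits into $O(2^{\delta n/2})$ classes as required, for some $\lambda\le\lambda_1$.

*Case 2: every $Y(y,J)$ realizes a witness.* Color $y$ by a list of one such witness for each window. There are $n^{O(1)}2^{\delta n/2}$ lists.

Suppose that $y,y'$ have the same list and have, in component $r$, a factor of value $\kappa_r$ and length at most $\lceil\beta n\rceil$. Let $J$ contain this factor, and consider the listed witness for $J$. Choose an element of $Y(y,J)$ showing its words $u_j$, and an element of $Y(y',J)$ showing its words $v_j$. This pair has factors of all $r$ values, contrary to the hypothesis. So the class satisfies the conclusion with index $r$.

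Witnesses are found by scanning pairs of elements, which gives the time bound. ∎

### A.2 Proof of Lemma 7

We need two auxiliary lemmas. For $S\subseteq(C^\ell)^m$, a *$j$-fiber* is the set of entries at coordinate $j$ that complete a fixed choice of the other coordinates to an element of $S$.

**Lemma 13.** *For all $m\ge1$ and α > 0 there are α′ > 0 and $d$ such that the following holds for all large ℓ. Let $\nu=\nu_1\otimes\dots\otimes\nu_m$ be a product probability measure on $(C^\ell)^m$, and let $\nu(S)\ge2^{-\alpha'\ell}$. Let $E_1,\dots,E_m$ be binary relations on $C^\ell$. Suppose that every intersection $U$ of at most $d$ $j$-fibers with $\nu_j(U)\ge2^{-\alpha\ell}$ contains a pair in $E_j$. Then there are $s,s'\in S$ with $(s_j,s'_j)\in E_j$ for all $j$.*

*Proof.* For $m=1$, the set $S$ is itself a fiber. For $m>1$, let α″ and $d''$ be the constants for $m-1$. Choose an integer $t\ge1$ with $2\log|C|\le\alpha''t/3$, and put

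$$\alpha'=\min(\alpha''/3,\ \alpha/(2t)),\qquad d=\max(t,2d'').$$

Let $\nu'=\nu_1\otimes\dots\otimes\nu_{m-1}$ and $S_a=\{s:(s,a)\in S\}$. Call $(a,a')$ *thin* if $\nu'(S_a\cap S_{a'})<2^{-\alpha''\ell}$. Here $a=a'$ is allowed.

Draw $t$ independent points from ν′, and let $U$ be the set of those $a$ for which $S_a$ contains them all. Then $U$ is an intersection of $t$ fibers. By convexity, the expectation of $\nu_m(U)$ is at least $\nu(S)^t\ge2^{-\alpha't\ell}$. The probability that $U$ contains a thin pair is at most

$$|C|^{2\ell}\,2^{-\alpha''t\ell}\le2^{-2\alpha't\ell}.$$

For large ℓ, some outcome therefore has no thin pair and satisfies $\nu_m(U)\ge\frac12 2^{-\alpha't\ell}\ge2^{-\alpha\ell}$.

Choose $(a,a')\in E_m$ in this $U$. Apply the induction hypothesis to $S_a\cap S_{a'}$, whose fibers are intersections of two fibers of $S$. Append $a$ and $a'$ to the resulting pair. ∎

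**Lemma 14.** *For every finite semigroup $G$ and α > 0 there is $m$ such that every word of length $m$ over $G$ can be partitioned into fixed intervals and zones of adjacent blocks with the following properties.*

1. *Each block consists of three nonempty intervals, and within a zone all these intervals have the same idempotent product.*
2. *The fixed intervals and the two outer intervals of all blocks have total length at most $\alpha m$.*
3. *The load is at most $\alpha m$.*

*Proof.* Let $q\ge3$ and $m=2^{q^2}$. Take a tree with at most $H$ levels from Simon's theorem, and let $|v|$ be the length of the factor below a node $v$. Then

$$\sum_{0\le i<q^2}2^i\cdot\#\{v:|v|>2^i\}\le\sum_v2|v|\le2Hm .$$

So for some $b=2^i<m$, at most $2Hm/(q^2b)$ nodes have length greater than $b$. Call them *big*.

The children of big nodes that are not themselves big partition the word. Group them into maximal runs of consecutive siblings. Each run is followed by a big sibling or ends its parent, so there are at most $4Hm/(q^2b)$ runs.

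Within a run, form blocks from left to right, closing a block as soon as its length reaches $qb$. The remainder is a fixed interval, and the blocks of the run form a zone. A block has at least three nodes, so all nodes of its run have the same idempotent product. Its first and last nodes are its outer intervals.

The outer intervals have total length at most $2m/q$, and the fixed intervals at most $4Hm/q$. Blocks are shorter than $(q+1)b$, so the load is at most $8Hm/q$. Take $q$ large. ∎

*Proof of Lemma 7.* For bounded $L$, use one frame without blocks for each word. For large $L$, it suffices to find one frame containing a $2^{-\eta L/2}$ fraction of $W$. Repeating on the uncovered words then covers $W$ with $O(L2^{\eta L/2})$ frames.

Choose α > 0 with $\alpha(|M|+2\log|C|)\le\eta/4$. Let $G$ be the semigroup of pairs $(T,e)$ with $T\subseteq M$ and $e\in M$, multiplied componentwise. Take $m$ from Lemma 14, then α′ and $d$ from Lemma 13, and finally an integer $R\ge1$ with $R\ge2m\log|C|/(\alpha\alpha')$.

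*Choosing a scale.* Let $\ell_0=\lfloor L/m^R\rfloor$, and let $w$ be uniform in $W$. For $0\le i\le R$, cut the first $m^R\ell_0$ positions into intervals of length $m^i\ell_0$. Let $H_i$ be the sum of the entropies of the restrictions of $w$ to these intervals. Subadditivity gives $L\log|C|\ge H_0\ge\dots\ge H_R\ge0$. Hence for some $i<R$,

$$H_i-H_{i+1}\le L\log|C|/R. \tag{4}$$

Put $\ell=m^i\ell_0$. We call the intervals of length ℓ *cells*, and those of length $m\ell$ *segments*.

*Robust parts.* Fix a segment. Let μ be the distribution of $w$ on it, with support $S\subseteq(C^\ell)^m$ and marginals $\mu_1,\dots,\mu_m$. For $P\subseteq C^\ell$, put

$$\mathrm{type}(P)=\{h(u,v):u,v\in P\}.$$

A nonempty subset $P$ of the support of $\mu_j$ is *robust* if both of the following hold.

- The value $h(u,u)$ is the same for all $u\in P$.
- We have $\mathrm{type}(P\cap U)=\mathrm{type}(P)$ for every intersection $U$ of at most $d$ $j$-fibers with $\mu_j(P\cap U)\ge2^{-\alpha\ell}\mu_j(P)$.

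Every nonempty subset of the support contains a robust set with at least a $2^{-|M|\alpha\ell}/|M|$ fraction of its mass. To find it, fix the most likely diagonal value, and then intersect with violating sets $U$ for as long as possible. Each intersection shrinks the type, so there are at most $|M|$ of them.

Every element of the support has mass at least $|C|^{-L}$. Repeatedly removing robust sets therefore partitions the support into $O(L2^{|M|\alpha\ell})$ robust *parts*.

*Sparse segments.* Let $P_1,\dots,P_m$ be the parts containing the cells of $w$ in the segment. Let $\nu_j$ be $\mu_j$ conditioned on $P_j$, and let ν be the product of the $\nu_j$. Call the segment *sparse for $w$* if $\nu(S)<2^{-\alpha'\ell}$.

A distribution supported in $S$ has relative entropy at least $\log(1/\nu(S))$ with respect to ν. The chain rule, applied to the partition into products of parts, thus gives

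$$\sum_jH(\mu_j)-H(\mu)=D_{\mathrm{KL}}(\mu\,\|\,\mu_1\otimes\dots\otimes\mu_m)\ \ge\ \mathbb E_w\log\frac1{\nu(S)} .$$

Sum over the segments and use (4). The expected total length of the sparse segments is at most $mL\log|C|/(R\alpha')\le\alpha L/2$. So for at least half of $W$, this length is at most $\alpha L$.

*The frame.* Among these words, keep those with the most frequent list of parts over all cells. There are at most $m^R$ cells, and hence $L^{O(1)}2^{|M|\alpha L}$ lists. The list determines which segments are sparse.

In each other segment, apply Lemma 14 to the sequence of pairs $(\mathrm{type}(P_j),e_j)$, where $e_j$ is the diagonal value on $P_j$. Then keep the words with the most frequent content on the following positions:

- the sparse segments;
- the last $L-m^R\ell_0$ positions;
- the fixed and outer intervals from Lemma 14.

These are at most $2\alpha L+m^R$ positions. By the choice of α, the remaining set $W^*$ contains a $2^{-\eta L/2}$ fraction of $W$ when $L$ is large.

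The blocks and zones of the frame are those given by Lemma 14, and all other positions are fixed. The allowed words are the restrictions of $W^*$. There are at most $m^R$ blocks, and the load is at most $\alpha L\le\eta L$.

Consider a zone with idempotent $(T,e)$. The set $T$ is a semigroup, contains $e$, and is closed under swap, while $e$ is fixed by swap. So $N=eTe\subseteq T$ is closed under swap and has identity $e$. Choose κ in its minimal ideal. Any two allowed words of a block agree on its outer intervals, so their value lies in $eTe$, and their diagonal values are $e$. This proves (F1). Condition (F2) is inherited from $W$.

It remains to show that $\kappa\notin Q$. The set $T$ is the product of the types of some consecutive cells. Choose values $t_j\in\mathrm{type}(P_j)$ in this segment whose product over those cells is κ. Let $E_j$ be the set of pairs from $P_j$ with value $t_j$.

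The segment is not sparse and its parts are robust, so Lemma 13 applies. It gives two words of $W$ that take all the values $t_j$ simultaneously. This pair has a factor of value κ, and therefore $\kappa\notin Q$.

*Running time.* The algorithm need not compute entropies. It tries every $i<R$ and keeps the frame covering the most words. There are $2^{O(L)}$ intersections of at most $d$ fibers, and all other steps enumerate words or pairs of words of length at most $L$. The total time is $2^{O(L)}$. ∎
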